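# Residual Bootstrap with Error of Order 1/T for Studentized Autocorrelations of Infinite-Order Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stable zero-mean autoregressions of possibly infinite order. The innovations are i.i.d. with all moments finite, and the coefficients satisfy $\sum\nu^{2\beta}a_\nu^2<\infty$ for some $\beta>1/2$. A smooth real function of finitely many empirical autocorrelations, with nonzero gradient, is studentized by one half of Bartlett's formula evaluated at all lags. Under Cramér's condition, the residual bootstrap with order chosen by AIC approximates its distribution with error $O_P(1/T)$ and gives one-sided confidence bounds with coverage error $O(1/T)$. These are the rates of the bootstrap-$t$ for independent data. A suitably centred recursive wild bootstrap attains the first rate after an explicit rescaling. Without the rescaling its error has exact order $T^{-1/2}$.

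## 1. Introduction

Let $X=(X_t:t\in\mathbb Z)$ be the stationary solution of
$$X_t=\sum_{\nu\ge1}a_\nu X_{t-\nu}+\varepsilon_t .$$
The following two assumptions hold throughout.

**(A1)** The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite moments of all orders. We write $\mu_k=E\varepsilon_1^k/\sigma^k$.

**(A2)** $A(z)=1-\sum a_\nu z^\nu$ has no zeros for $|z|\le1$, and $\sum\nu^{2\beta}a_\nu^2<\infty$ for some $\beta>1/2$.

The decay condition admits $a_\nu=O(\nu^{-s})$ for every $s>1$, that is, for every summable power. Most results also use Cramér's condition:

**(C)** $\limsup_{|z|\to\infty}|\chi_\varepsilon(z)|<1$, where $\chi_\varepsilon(z)=Ee^{iz\varepsilon_1}$.

Kreiss (1997) showed that the usual residual bootstrap and a recursive ("modified") wild bootstrap are consistent for empirical autocorrelations, even if the fitted order depends on the data. In his Section 5 he argued formally that both should improve on the normal approximation for standardized statistics, and he left the proof open. The question behind this is whether such a procedure can be as accurate as the bootstrap-$t$ for independent data, whose error is of order $1/T$ (Hall (1992)). The gap in accuracy between the two settings is a main theme of Härdle, Horowitz and Kreiss (2003).

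We show that for smooth functions of the autocorrelations, suitably studentized, there is no gap under (A1), (A2) and (C). No logarithm or power $T^\epsilon$ is lost, and $\beta$ need not be known.

Bose (1988) proved second-order correctness for autoregressions of known finite order. Dahlhaus and Janas (1996) did so for a periodogram bootstrap of standardized ratio statistics, with exponentially decaying coefficients and $\mu_3=0$. The studentized block bootstrap reaches errors of about $T^{-3/4}$ under exponential mixing; see Götze and Künsch (1996), and Lahiri (2010) for higher-order expansions.

The closest result for infinite-order autoregressions is due to Choi and Hall (2000). They obtain coverage error $O(T^{-1+\epsilon})$ for a double bootstrap of linear statistics under exponential decay. Poskitt, Grose and Martin (2015) study refinements for fractionally integrated processes. First-order theory can be found in Bühlmann (1997), in Kreiss, Paparoditis and Politis (2011) and, for the wild bootstrap, in Gonçalves and Kilian (2007).

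Our proof has three ingredients.

- The variance is estimated from the squared periodogram, without smoothing. This device is known from first-order theory (Taniguchi (1980), Deo and Chen (2000)). Its bias under (A2) is only $O(1/T)$.
- The studentized statistic then contains a quartic form involving all lags, and the dependence decays slowly, so the theory of Götze and Hipp (1983) does not apply. We prove the Edgeworth expansion directly. For small frequencies we adapt ideas of Tikhomirov (1980) and Barbour (1986). For large ones we use symmetrization and conditioning in the spirit of Götze (1979) and Bentkus, Götze and van Zwet (1997).
- The AIC fit is $\sqrt T$-consistent in a negative Sobolev norm. This is a plug-in property in the sense of Bickel and Ritov (2003).

Section 2 defines the procedures. Sections 3 and 4 contain the results for the residual and the wild bootstrap. Section 5 states the underlying Edgeworth expansion, and Section 6 contains the proofs.

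## 2. The Statistic and the Bootstrap Procedures

Put $p_{\max}=\lfloor\sqrt T\rfloor$ and suppose that $X_{1-p_{\max}},\dots,X_T$ are observed. Let
$$\hat\gamma(h)=\frac1T\sum_{t=1}^{T-|h|}X_tX_{t+|h|},\qquad \hat r_h=\hat\gamma(h)/\hat\gamma(0),\qquad h\in\mathbb Z,$$
and let $\gamma(h)$, $r_h$ be the theoretical values. The parameter of interest is $g(r)=g(r_1,\dots,r_K)$. We always assume:

**(G)** $g:\mathbb R^K\to\mathbb R$ is measurable and is $C^\infty$ near $(r_1,\dots,r_K)$, with gradient $g'=(g_h)\ne0$ there.

Single autocorrelations, partial autocorrelations and the coefficients of an AR($q$) fit are examples. Bartlett's formula (Brockwell and Davis (1991), Section 7.2) gives the asymptotic variance of $\sqrt T\,g(\hat r)$ as
$$w(r)=\sum_{k\ge1}c_k(r)^2,\qquad c_k(r)=\sum_{h=1}^Kg_h(r)\,(r_{k+h}+r_{k-h}-2r_hr_k).$$
We insert the entire sequence $\hat r$ and divide by two:
$$S_T=\frac{\sqrt T\,(g(\hat r)-g(r))}{\sqrt{\hat w}},\qquad \hat w=\tfrac12w(\hat r).\tag{2.1}$$
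The factor $1/2$ compensates for the noise accumulated over all lags. Undefined ratios are set to zero.

Let $\hat A_p(z)=1-\sum_{\nu\le p}\hat a_\nu(p)z^\nu$ be the least-squares fit of order $p$ over $t=1,\dots,T$, and let $\hat\sigma_p^2$ be its mean squared residual. The order $P$ is chosen in one of two ways.

**(A3)** Either

- (a) $P$ is any function of the data with $p_{\min}\le P\le T^\rho$, where $\rho<1/2$ and $p_{\min}=p_{\min}(T)\to\infty$; or
- (b) $P$ minimizes the AIC, $\log\hat\sigma_p^2+2p/T$, over $0\le p\le p_{\max}$.

Define
$$\delta_T=T^{-1}+T^{-1/2}p_{\min}^{-2\beta}\ \text{ in case (a)},\qquad \delta_T=T^{-1}\ \text{ in case (b)}.$$

Write $\hat A=\hat A_P$ and $\hat\sigma=\hat\sigma_P$, and let $\hat\varepsilon_1,\dots,\hat\varepsilon_T$ be the residuals. If the fit is not unique or not stable, replace it by the fit of order zero. This turns out to have probability $O(1/T)$.

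The *residual bootstrap* process $X^*$ is the stationary autoregression with polynomial $\hat A$ and i.i.d. innovations drawn from the centred residuals. Let $r^*$ be its autocorrelation function. Then $S_T^*$ is (2.1) computed from $X_1^*,\dots,X_T^*$ and centred at $g(r^*)$.

The *wild bootstrap* process $X^\dagger$ obeys the same recursion, with $X_t^\dagger=0$ for $t\le0$ and innovations $\hat\varepsilon_t\eta_t$. The $\eta_t$ are i.i.d. and independent of the data. They have all moments, with $E\eta_t=0$ and $E\eta_t^2=E\eta_t^3=1$ as in Liu (1988). The two-point law is allowed. Put
$$\gamma^\dagger(h)=\frac1{T-h}\sum_{t=1}^{T-h}E^\dagger X_t^\dagger X_{t+h}^\dagger,\qquad r_h^\dagger=\gamma^\dagger(h)/\gamma^\dagger(0).$$
Then $S_T^\dagger$ is (2.1) computed from $X^\dagger$ and centred at $g(r^\dagger)$. Kreiss uses the divisor $T$ here. We need $T-h$ in order to reproduce the bias of $\hat\gamma(h)$.

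## 3. Accuracy of the Usual Residual Bootstrap

Let $\hat q_\vartheta$ be the $\vartheta$-quantile of the bootstrap distribution of $S_T^*$. The main result is the following.

**Theorem 3.1** *Assume (A1)–(A3), (G) and (C). Then*
$$\sup_x|\mathbb P^*(S_T^*\le x)-\mathbb P(S_T\le x)|=O_P(\delta_T),\tag{3.1}$$
*and for every $\vartheta\in(0,1)$,*
$$\mathbb P\Big(g(r)\ge g(\hat r)-\hat q_\vartheta\sqrt{\hat w/T}\Big)=\vartheta+O(\delta_T).\tag{3.2}$$
*In particular, both errors are of order $1/T$ for the AIC order, and for every data-dependent order between $T^{1/(4\beta)}$ and $T^\rho$ with $\rho<1/2$.*

This agrees with the impression from Kreiss's simulations that the order matters little. For invertible ARMA processes, every order between $T^\epsilon$ and $T^{1/2-\epsilon}$ gives the rate $1/T$.

Second-order correctness alone often needs no smoothness of the innovations.

**Theorem 3.2** *Assume (A1)–(A3) and (G), and suppose that $c_k(r)\ne0$ for infinitely many $k$. Then the left side of (3.1) is $o_P(T^{-1/2})$.*

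**Remark.** For $g(r)=r_h$ the condition holds unless $X$ is a finite moving average. Indeed, the $c_k$ are proportional to the Fourier coefficients of $(\cos h\lambda-r_h)f(\lambda)$, where $f$ is the spectral density. All zeros of the first factor are real and simple. So if the product is a trigonometric polynomial, then $f$ is one too.

To describe the term which the bootstrap captures, let $W$ be Bartlett's asymptotic covariance matrix of $\sqrt T(\hat r_1,\dots,\hat r_K)$, and put $y=Wg'$. With $k,l$ running over the positive integers, define
$$\begin{aligned}H(x)={}&w^{-1/2}\Big[\sum_hhg_hr_h-\tfrac12\operatorname{tr}(g''W)-2x^2\sum_kc_kr_k\Big]\\&+w^{-3/2}\Big[(2x^2+1)\sum_{k,l}c_kc_lc_{k+l}+\tfrac12(x^2+1)y^\top g''y-\tfrac16(x^2-1)\mu_3^2\sum_kc_k^3\Big].\end{aligned}\tag{3.3}$$
As usual, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Proposition 3.3** *Under (A1), (A2), (G) and (C), uniformly in $x$,*
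$$\mathbb P(S_T\le x)=\Phi(x)+T^{-1/2}H(x)\varphi(x)+O(1/T).$$

The last term of (3.3) shows that the third cumulant depends on the innovation law in general. The formal argument in Kreiss (1997) takes it to be free of that law, which is correct among laws with $\mu_3=0$.

The rate $1/T$ in (3.1) is locally optimal, even in a parametric model.

**Proposition 3.4** *Let $g(r)=r_1$, and let $\mathbb P_a$ refer to the Gaussian AR(1) process with coefficient $a$ and $\sigma=1$. There is $h>0$ such that every sequence of estimators $\hat G_T$ satisfies*
$$\liminf_{T\to\infty}\ \max_{a\in\{0,h/\sqrt T\}}\mathbb P_a\big(|\hat G_T-\mathbb P_a(S_T\le0)|\ge1/T\big)>0 .$$

## 4. Accuracy of the Wild Bootstrap

Given the data, the wild innovations have unequal variances, and Bartlett's formula misses their effect by a random amount of order $T^{-1/2}$. The discrepancy can be computed:
$$\hat\varsigma^2=\frac1{\hat\sigma^4w(r^*)}\sum_{k\ge1}c_k(r^*)^2\,\frac1T\sum_{t=1}^{T-k}\hat\varepsilon_t^2\hat\varepsilon_{t+k}^2 .$$

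**Theorem 4.1** *Assume (A1)–(A3), (G) and (C). Then*
$$\sup_x|\mathbb P^\dagger(S_T^\dagger/\hat\varsigma\le x)-\mathbb P(S_T\le x)|=O_P(\delta_T).$$
*Under the assumptions of Theorem 3.2 the left side is $o_P(T^{-1/2})$.*

Without the rescaling, the error is of the same order as for the normal approximation.

**Proposition 4.2** *Assume (A1)–(A3), (G), (C) and $\delta_T=O(1/T)$. Then*
$$\sqrt T\sup_x|\mathbb P^\dagger(S_T^\dagger\le x)-\mathbb P(S_T\le x)|\ \Rightarrow\ \frac{(\mu_4-1)(\sum_kc_k^4)^{1/2}}{2w\sqrt{2\pi e}}\,|\mathcal N(0,1)|.$$

The limit is nondegenerate, since (C) implies $\mu_4>1$.

## 5. An Edgeworth Expansion for Linear Arrays

One expansion covers the data and both bootstrap processes. We identify a sequence with its Fourier series and write $|x|_s^2=\sum_k(1+|k|)^{2s}|x_k|^2$.

For each $T$ let $X_t=\sum_{\nu\ge0}\alpha_\nu\varepsilon_{t-\nu}$, where the $\varepsilon_t$, $t\le T$, are independent and centred. Both $\alpha$ and the laws may depend on $T$. Put $v_t=E\varepsilon_t^2$ and $\tau_t=E\varepsilon_t^3$, and normalize so that $T^{-1}\sum_{t=1}^Tv_t=1$. For $k,l\ge1$ define
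$$m_1(k)=\frac1T\sum_{t=1}^{T-k}(v_tv_{t+k}-1),\qquad m_2(k)=\frac1T\sum_{t=1}^{T-k}(\tau_t\tau_{t+k}-\mu_3^2),$$
$$m_3(k,l)=\frac1T\sum_{t=1}^{T-k-l}(v_tv_{t+k}v_{t+k+l}-1).$$
Here $A$, $\beta$, $g$ and $\mu_3$ remain fixed as before. We use the following conditions.

**(E1)** $|\alpha|_\beta\le C$ and $|\alpha-1/A|_{-\beta}\to0$.

**(E2)** There are $\omega_t\ge1$, equal to 1 for $t\le0$, such that for all $n$ we have $\|\varepsilon_t\|_n\le C_n\omega_t$, and $\sum_{t\in J}\omega_t^n\le C_n|J|$ for every interval $J\subset(-\infty,T]$ containing $1$ or $T$.

**(E3)** $\sum_kk^{-2\beta}(m_1(k)^2+m_2(k)^2)+\sum_{k,l}(kl)^{-2\beta}m_3(k,l)^2\le\epsilon_T^2$, where $T^{-1/2}\le\epsilon_T\to0$.

For an array, $\gamma$, $r$, $c_k$, $w$, $W$ and the polynomial $H_\alpha$ of (3.3) are computed from the spectral density $f=|\sum\alpha_\nu e^{i\nu\lambda}|^2$. Let $\tilde\varepsilon_t$ be the difference of two independent copies of $\varepsilon_t$. For a fixed lag $j\ge1$ put
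$$\psi_t(z)=1-E\cos(z\tilde\varepsilon_t\tilde\varepsilon_{t+j})\in[0,1],\qquad\bar\psi=\frac1{T-j}\sum_{t=1}^{T-j}\psi_t .$$

**(E4)** For some $j$ with $\lim_Tc_j\ne0$ and every $z_0>0$, we have $\liminf_T\inf_{z_0\le|z|\le T}\bar\psi(z)>0$.

Let $\gamma^\circ(h)=\frac T{T-h}E\hat\gamma(h)$ and $r_h^\circ=\gamma^\circ(h)/\gamma^\circ(0)$. Let $S$ be (2.1) centred at $g(r^\circ)$, and put
$$\varsigma^2=\frac1{wT}\sum_{1\le s<t\le T}c_{t-s}^2v_sv_t .$$
A *polynomial* $V$ in the $\varepsilon_t$ always has bounded degree and absolutely summable coefficients. We write $[V]$ for the sum of their absolute values. We call $V$ *tame* if $[V]\le T^C$ and each moment of $V$ is bounded in $T$.

**Theorem 5.1** *Assume (E1)–(E3), and let*
$$\mathcal E_T=\sup_x|\mathbb P(S/\varsigma\le x)-\Phi(x)-T^{-1/2}H_\alpha(x)\varphi(x)|.$$

*(i) Under (E4), $\mathcal E_T=O(T^{-1/2}\epsilon_T)$.*

*(ii) If $\lim_Tc_j\neq0$ for infinitely many $j$, then $\mathcal E_T=o(T^{-1/2})$.*

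*(iii) Under (E4), if $\Xi\ge1$ and $\Xi^2$ is a tame polynomial, then $\sup_x\mathbb P(|S-x|\le\delta\,\Xi)\le C\delta$ for all $\delta\ge1/T$.*

**Remark.** Choosing a nearly worst array for each $T$ shows that these bounds are uniform over arrays which satisfy the conditions uniformly. For i.i.d. innovations, $r^\circ=r$, $m_1=m_3=0$ and $\varsigma=1+O(1/T)$.

## 6. Auxiliary Results and Proofs

The symbol $\int$ denotes the normalized integral over $[-\pi,\pi]$, and $\bar\beta=\min(\beta,1)$. For $\beta>1/2$ the Sobolev space is a Banach algebra which contains the reciprocals of its nonvanishing elements, and
$$\sum|x_k|\le C|x|_\beta,\qquad|xy|_{\pm\beta}\le C|x|_\beta|y|_{\pm\beta},\qquad|x|_0^2\le|x|_\beta|x|_{-\beta}.\tag{6.1}$$
For fixed $h$ we also have
$$\sum_{k,l}(1+|k|+|l|)\,|x_ky_lz_{k-l+h}|\le C|x|_\beta|y|_\beta|z|_\beta .\tag{6.2}$$
Indeed, the two largest of the three indices are comparable. Split the weight between these two, apply Cauchy–Schwarz, and sum the third sequence in $\ell^1$.

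We write $Y\prec x_T$ if $\|Y\|_n\le C_{n,\epsilon}T^\epsilon x_T$ for all $n$ and $\epsilon>0$, uniformly in any indices. By (E2), $\max_t\omega_t\prec1$. Repeated use of Burkholder's inequality gives
$$\Big\|\sum M_{st}(\varepsilon_s\varepsilon_t-E\varepsilon_s\varepsilon_t)\Big\|_n^2\le C_n\sum M_{st}^2\omega_s^2\omega_t^2,\tag{6.3}$$
and the same bound for cubic forms over distinct indices.

Until Theorem 5.1 is proved, we consider an array satisfying (E1)–(E3). Put
$$d(\lambda)=T^{-1/2}\sum_{t=1}^TX_te^{it\lambda},\qquad \hat\gamma_2(h)=\int|d|^4\cos h\lambda,\qquad\phi(\lambda)=2\sum_hg_h(r)(\cos h\lambda-r_h),$$
and define $\hat\phi$ in the same way from $\hat r$. The $c_k$ are the Fourier coefficients of $\phi f/\gamma(0)$, with $c_0=0$ and $c_{-k}=c_k$. Hence
$$w=\frac{\int\phi^2f^2}{2\gamma(0)^2},\qquad\hat w=\frac{\int\hat\phi^2|d|^4}{4\hat\gamma(0)^2},$$
and $w$ stays away from zero. Thus $S$ is a function of
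$$U=\big((\hat\gamma(h))_{0\le h\le K},(\hat\gamma_2(h))_{0\le h\le2K}\big).$$
We call these coordinates *quadratic* and *quartic*. Let $U^\circ$ have the coordinates $\gamma^\circ(h)$ and $2\int f^2\cos h\lambda$, and put $Z=\sqrt T(U-U^\circ)$.

**Lemma 6.1** *The covariances of $Z$ are bounded, and its joint cumulants of order $k\ge3$ are $O(T^{-1/2})$. Those involving only quadratic coordinates are $O(T^{1-k/2})$.*

**Proof:** With all $t_i\in[1,T]$,
$$\hat\gamma(h)=T^{-1}\sum_{t_1-t_2=h}X_{t_1}X_{t_2},\qquad\hat\gamma_2(h)=T^{-2}\sum_{t_1-t_2+t_3-t_4=h}X_{t_1}X_{t_2}X_{t_3}X_{t_4}.$$
Take $k\ge2$ coordinates of $U$, with $n$ factors in total. Their joint cumulant is a sum over the indecomposable partitions of these factors (Leonov and Shiryaev (1959)). Fix such a partition, with $\ell$ blocks, each of size at least two. A block $B$ contributes
$$\sum_{s_B}\kappa_{|B|}(\varepsilon_{s_B})\prod_{i\in B}\alpha_{t_i-s_B},$$
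where $\kappa_m$ denotes the $m$-th cumulant.

Fix the lags $t_i-s_B$; summing over them later costs a constant. Each $s_B$ now ranges over an interval of length at most $T$, subject to $k$ linear equations. Let $R_0$ be the rank of this system. Its kernel contains $(1,\dots,1)$, so prescribing one $s_B$ leaves at most $T^{\ell-R_0-1}$ solutions. Since $\prod_B\omega_{s_B}^{|B|}\le\sum_B\omega_{s_B}^n$, condition (E2) bounds the contribution of the partition by $CT^{-e}$, where
$$e=n/2-\ell+R_0 .$$

Form a graph whose vertices are the blocks. Within each coordinate, pair every factor of sign $+$ with one of sign $-$, and draw a directed edge between their blocks. A quartic coordinate allows two pairings. Choose the pairings so that the number $c$ of connected components is minimal.

A linear dependence among the $k$ equations defines a circulation on this graph, by giving each edge the multiplier of its equation. The circulations form a space of dimension $n/2-\ell+c$. Therefore $k-R_0\le n/2-\ell+c$, that is, $e\ge k-c$. If $c=1$, then $e\ge k-1$. By indecomposability this is always the case when all coordinates are quadratic.

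Suppose $c>1$. By indecomposability, every component contains an edge of a quartic coordinate whose other edge lies in another component. This edge is a bridge, since otherwise the other pairing would merge the two components. Each side of a bridge has odd total degree and so contains a block of odd size, which is at least three. Hence $n/2-\ell=\sum_B(|B|/2-1)\ge c$. An odd block also forces $R_0\ge1$. So $e\ge c+1$, and together with $e\ge k-c$ this gives $e\ge(k+1)/2$.

Multiplication by $T^{k/2}$ gives the assertions. ∎

Write $\partial_s=\partial/\partial\varepsilon_s$. To the coordinate $Z_a$ associate the kernel
$$k_a(n)=2\int f\cos h\lambda\cos n\lambda\quad\text{for }\hat\gamma(h),\qquad k_a(n)=8\int f^2\cos h\lambda\cos n\lambda\quad\text{for }\hat\gamma_2(h).$$
By (6.1), $|k_a|_\beta\le C$.

**Lemma 6.2** *(a) $\gamma^\circ(h)=\gamma(h)+O(1/T)$ for $h\le K$, and $EZ=O(T^{-1/2})$.*

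*(b) For indices in $[1,T]$, the first and second derivatives of $Z_a$ are $\prec T^{-1/2}$, and higher derivatives are $\prec T^{-3/2}$. The centred second derivatives vanish for quadratic coordinates and are $\prec T^{-1}$ for quartic ones. For $s\le t$,*
$$\sqrt T\,E\partial_s\partial_tZ_a-k_a(t-s)\prec(T+1-t)^{-\bar\beta}.$$

**Proof:** (a) We have $E\hat\gamma(k)=\sum_\nu\alpha_\nu\alpha_{\nu+k}T^{-1}\sum_{t=1}^{T-k}v_{t-\nu}$. So (E2) gives, for all $k\ge0$,
$$|E\hat\gamma(k)-\gamma(k)|\le C\sum_\nu|\alpha_\nu\alpha_{\nu+k}|\min\{1,(\nu+k)/T\}.$$
For $f_T=E|d|^2$, (6.2) and Young's inequality yield $|f_T-f|_{-\beta}=O(1/T)$ and $|f_T-f|_0=O(T^{-\bar\beta})$. This settles the quadratic coordinates. It also shows that $\int(f_T^2-f^2)\cos h\lambda=O(1/T)$.

With $e_s=\partial_sd$,
$$E|d|^4=2f_T^2+|Ed^2|^2+\sum_s\kappa_4(\varepsilon_s)|e_s|^4 .$$
The last sum is at most $CT^{-2}\sum_s\omega_s^4\sum_{t=1}^T|\alpha_{t-s}|=O(1/T)$ in modulus. Moreover,
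$$Ed^2=T^{-1}\sum_{\nu,\mu}\alpha_\nu\alpha_\mu e^{i(\nu+\mu)\lambda}\sum_sv_se^{2is\lambda},$$
where $s$ runs over an interval of length at most $T$. Hence $\int|Ed^2|^2=O(1/T)$, which proves (a). We also see that the Fourier coefficients of $Ed^2$ are $\prec1/T$.

(b) For $1\le s\le T$ we have $\sqrt Te_s=e^{is\lambda}\sum_{\nu\le T-s}\alpha_\nu e^{i\nu\lambda}$. So an $m$-th derivative of $Z_a$ is $T^{(1-m)/2}$ times an $\ell^1$-bounded combination of Fourier coefficients of the product of the remaining factors $d,\bar d$.

The Fourier coefficients of $d$ are $\prec T^{-1/2}$. By (6.3), so are the centred Fourier coefficients of $|d|^2$ and $d^2$. Those of $|d|^2d$ are $\ell^1$-bounded combinations of sums
$$T^{-3/2}\sum_{s_1-s_2+s_3=n}\varepsilon_{s_1}\varepsilon_{s_2}\varepsilon_{s_3},$$
with each index in an interval of length $T$. There are $O(T)$ terms with a repeated index, and the sum over distinct indices is $\prec T$. So these coefficients are also $\prec T^{-1/2}$. This proves the bounds on the derivatives.

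Finally,
$$\partial_s\partial_t|d|^2=2\operatorname{Re}(e_s\bar e_t),\qquad E\partial_s\partial_t|d|^4=\operatorname{Re}\big(8f_Te_s\bar e_t+4\overline{Ed^2}e_se_t\big).$$
Now use $|Te_s\bar e_t-e^{i(s-t)\lambda}f|_0\le C(T+1-t)^{-\beta}$ and the bounds on $f_T-f$ and $Ed^2$. ∎

The two lemmas show that all moments of $Z$ are bounded. On the event $|Z|\le T^{1/10}$, whose complement has probability $O(T^{-2})$, Taylor's formula gives
$$|S-\tilde S|\le1/T,\qquad\tilde S=L+T^{-1/2}Q+T^{-1}R.\tag{6.4}$$
Here $L,Q,R$ are forms of degree $1,2,3$ in $Z$ with bounded coefficients. Put $Y_h=\sqrt T(\hat\gamma(h)-r_h^\circ\hat\gamma(0))/\gamma^\circ(0)$, which is linear in $Z$. Up to errors $O(1/T)$ in the coefficients,
$$L=w^{-1/2}\sum_hg_hY_h,\qquad Q=\tfrac12w^{-1/2}Y^\top g''Y-LD,$$
where $D$ is the differential of $\frac12\log\int\hat\phi^2|d|^4$ at $U^\circ$, applied to $Z$. The form $L$ contains only quadratic coordinates.

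**Lemma 6.3** *Put $\Sigma=\sum_{k,l\ge1}c_kc_lc_{k+l}$. Then $\operatorname{Var}L=\varsigma^2+O(1/T)$. Up to errors $O(\epsilon_T)$,*
$$\varsigma=1,\qquad\sqrt T\,EL=-w^{-1/2}\sum_hhg_hr_h,\qquad\sqrt T\kappa_3(L)=w^{-3/2}\Big(\mu_3^2\sum_kc_k^3+6\Sigma\Big),$$
$$\operatorname{Cov}(Y)=W,\qquad\operatorname{Cov}(L,D)=w^{-3/2}(3\Sigma+y^\top g''y)-2w^{-1/2}\sum_kc_kr_k .$$

**Proof:** The mean follows from $EY_h=-hr_h^\circ/\sqrt T$. The claim on $\varsigma$ follows from (E3) and
$$\varsigma^2=1+w^{-1}\sum_kc_k^2m_1(k)+O(1/T).\tag{6.5}$$

Next write
$$T\hat\gamma(h)=\sum_{s,t=1}^T\gamma(t-s-h)\varepsilon_s\varepsilon_t+B_h,\qquad B_h=\sum_{\nu,\mu}\alpha_\nu\alpha_\mu\sum_{s\in J_{\nu\mu}}\pm\,\varepsilon_s\varepsilon_{s+n},$$
where $n=\nu+h-\mu$. The set $J_{\nu\mu}$ is the symmetric difference of $[1-\nu,T-h-\nu]$ and $\{s:s,s+n\in[1,T]\}$. Its points lie within distance $\nu+\mu+h$ of $\{1,T\}$. By (E2), $\sum_{s\in J_{\nu\mu}}\omega_s^2\omega_{s+n}^2\le C(1+\nu+\mu)$. So (6.3) bounds the square of every $L^p$-norm of $B_h-EB_h$ by
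$$C\sum_n\Big(\sum_{\nu+h-\mu=n}|\alpha_\nu\alpha_\mu|(1+\nu+\mu)^{1/2}\Big)^2=O(1).$$
Consequently $L-EL=L^0+L'+O(1/T)$ in every $L^p$, where
$$L^0=(wT)^{-1/2}\sum_{1\le s<t\le T}c_{t-s}\varepsilon_s\varepsilon_t$$
and $\sqrt TL'$ is a bounded combination of the $B_h-EB_h$. The diagonal terms have cancelled because $c_0=0$.

We have $\operatorname{Var}L^0=\varsigma^2$ and $\operatorname{Var}L'=O(1/T)$. By (6.2),
$$|\operatorname{Cov}(L^0,B_h)|\le CT^{-1/2}\sum_{\nu,\mu}|\alpha_\nu\alpha_\mu c_{\nu+h-\mu}|(1+\nu+\mu)=O(T^{-1/2}).$$
This gives the variance of $L$.

Direct computation gives $\operatorname{cum}(\varepsilon_s\varepsilon_{s+n},L^0,L^0)\prec T^{-1}(|c_n|+\sum_{l\in\mathbb Z}|c_lc_{n-l}|)$. So $\operatorname{cum}(L',L^0,L^0)\prec T^{-3/2}$ by (6.2), and $\kappa_3(L)=\kappa_3(L^0)+O(1/T)$. Further,
$$(wT)^{3/2}\kappa_3(L^0)=\sum_{s<t}c_{t-s}^3\tau_s\tau_t+6\sum_{s<t<u}c_{t-s}c_{u-t}c_{u-s}v_sv_tv_u .$$
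Now (E3) and (6.2) give the third cumulant.

For $s\ne t$ and a polynomial $V$ we have the standard identity
$$E[\varepsilon_s\varepsilon_tV]=\sum_{m,n\ge1}\frac{\kappa_{m+1}(\varepsilon_s)\kappa_{n+1}(\varepsilon_t)}{m!\,n!}\,E\partial_s^m\partial_t^nV .$$
Apply it to $Z_a$. Lemma 6.2(b) gives
$$\operatorname{Cov}(L^0,Z_a)-\frac1{T\sqrt w}\sum_{s<t}c_{t-s}k_a(t-s)v_sv_t\prec T^{-\bar\beta}.$$
Since $\bar\beta>1/2$, we obtain from (E3)
$$\operatorname{Cov}(L,Z_a)=w^{-1/2}\sum_{n\ge1}c_nk_a(n)+O(\epsilon_T).$$
The same argument applies to each $Y_h$ in place of $L$ and gives $\operatorname{Cov}(Y)$.

Finally, up to $O(1/T)$ in the coefficients,
$$D=\frac{\sqrt T\int\phi^2(|d|^4-2f^2)}{8w\gamma(0)^2}+\frac{y^\top g''Y}{w}-\frac{2L}{\sqrt w}\sum_kc_kr_k .$$
The covariance of the first term with $L$ is $\frac12w^{-3/2}\int(\phi f/\gamma(0))^3+O(\epsilon_T)$, and this integral equals $6\Sigma$. ∎

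From now on let $\iota=(\bar\beta-1/2)/80$.

**Lemma 6.4** *Let $\Psi$ be the Fourier–Stieltjes transform of $\Phi+T^{-1/2}H_\alpha\varphi$. For $|u|\le2T^{1/2-\iota}$,*
$$|Ee^{iu\tilde S/\varsigma}-\Psi(u)|\le C|u|\big(T^{-1/2}\epsilon_Te^{-u^2/5}+T^{-3}\big).$$
*In the same range, $|EVe^{iu\tilde S}|\le C(e^{-u^2/5}+T^{-2})$ for tame $V$.*

**Proof:** We first show the following for every $N$. For each polynomial $V$ there are numbers $b_k(V)\prec[V]T^{-k/2}$ such that, for every $F$ with bounded $N$-th derivative,
$$EVF(L)-\sum_{k<N}b_k(V)\,EF^{(k)}(L)\prec[V]\,T^{-N/2}\sup|F^{(N)}|.\tag{6.6}$$

We use induction on $N$, for all degrees at once. The case $N=0$ is clear, and it suffices to treat a monomial $V$. Let $L_V$ collect the monomials of $L$ which share a variable with $V$. Since $\alpha$ is bounded in $\ell^1$, we have $[L_V]=O(T^{-1/2})$. By independence, $E(V-EV)F(L-L_V)=0$. Taylor expansion at $L$ gives
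$$EVF(L)-EV\,EF(L)+\sum_{k=1}^{N-1}\frac{(-1)^k}{k!}E\big[(V-EV)L_V^kF^{(k)}(L)\big]\prec T^{-N/2}\sup|F^{(N)}|.$$
Apply the induction hypothesis of order $N-k$ to $(V-EV)L_V^k$ and $F^{(k)}$. This proves (6.6).

For $F(x)=x^n$ with $n<N$ the remainder vanishes. The resulting equations are the usual recursion between moments and cumulants. Hence $k!\,b_k(V)=\operatorname{cum}(V,L,\dots,L)$, with $k$ copies of $L$.

Let $\chi(u)=Ee^{iuL}$, $[V]\le T^C$ and $|u|\le3T^{1/2-\iota}$. For any $M$ and sufficiently large $N$, we get
$$EVe^{iuL}=\chi(u)\sum_{k<N}\operatorname{cum}(V,L,\dots,L)\frac{(iu)^k}{k!}+O(|u|T^{-M}).\tag{6.7}$$

Taking $V=L$ gives $\chi'=\Lambda'\chi+O(T^{1-M})$, where $\Lambda(u)=\sum_{k=1}^N\kappa_k(L)(iu)^k/k!$. By Lemmas 6.1 and 6.3, $\operatorname{Re}\Lambda'(u)=-u(1+o(1))$ in our range. Solving the differential equation therefore gives $\chi=e^\Lambda+O(|u|T^{1-M})$. So $|\chi(u)|\le e^{-u^2/3}+O(T^{2-M})$, and
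$$\chi(u)=e^{-\varsigma^2u^2/2}\big(1+iuEL+\tfrac16(iu)^3\kappa_3(L)\big)+O\big(|u|(T^{-1}e^{-u^2/4}+T^{1-M})\big).$$

Expand $\exp(iu(\tilde S-L))$ to a fixed order, so high that the expected remainder is $O(|u|T^{-3})$. Apply (6.7) to each term. All cumulants which occur are bounded, because the moments of $Z$ are bounded. With a tame factor $V$ included, this proves the second assertion. Without it we obtain
$$Ee^{iu\tilde S}=\chi(u)+iuT^{-1/2}EQe^{iuL}+O\big(|u|(T^{-1}e^{-u^2/4}+T^{-3})\big).$$

By the product theorem for cumulants and Lemmas 6.1–6.3, each $\operatorname{cum}(Q,L,\dots,L)$ is within $O(\epsilon_T)$ of its value for centred Gaussian variables with the covariances of Lemma 6.3. For such variables,
$$E(Q\mid L=x)=\frac{\operatorname{tr}(g''W)+(x^2-1)y^\top g''y/w}{2\sqrt w}-x^2\operatorname{Cov}(L,D).$$
Replace $u$ by $u/\varsigma$. The terms of order $T^{-1/2}$ are, within the stated error, the transform of
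$$-\varphi(x)\big[EL+\tfrac16\kappa_3(L)(x^2-1)+T^{-1/2}E(Q\mid L=x)\big].$$
Inserting Lemma 6.3 gives (3.3). ∎

Since $1-\cos x\ge x^2/2-x^4/24$, conditions (E2) and (E3) give a number $z_0>0$, independent of $j$, such that $\bar\psi(z)\ge z^2$ for $|z|\le z_0$ and large $T$. Under (E4), take the lag $j$ given there and put $u_T=T$. Otherwise take any $j$ with $\lim c_j\ne0$ and put $u_T=z_0\sqrt{wT}/(2|c_j|)$.

**Lemma 6.5** *For tame $V$, $EVe^{iu\tilde S}=O(T^{-2})$ uniformly for $T^{1/2-\iota}\le|u|\le u_T$.*

**Proof:** Let $\tilde S_a=\partial\tilde S/\partial Z_a$. This is $\prec1$, and it is $\prec T^{-1/2}$ for quartic coordinates. Higher derivatives with respect to $Z$ are $\prec T^{-1/2}$. By Lemma 6.2(b) and the chain rule, all derivatives of $\tilde S$ of order at least three in $\varepsilon_1,\dots,\varepsilon_T$ are $\prec T^{-3/2}$, and for $s<t$,
$$\partial_s\partial_t\tilde S-T^{-1/2}\sum_a\tilde S_ak_a(t-s)\prec T^{-1/2}(T+1-t)^{-\bar\beta}.\tag{6.8}$$
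Put $\mathsf b=T^{-1/2}\sum_a\tilde S_ak_a(j)$. Then $\sqrt T\,\mathsf b-c_j/\sqrt w\prec T^{-1/2}$.

Let $m=\lceil T^{3\iota}\rceil$. Call $t_1,\dots,t_m\in[1,T-j]$ *separated* if they have distance at least $T^{1-7\iota}$ from each other and from $T$. Fix such a tuple. Regard $\tilde S$ as a polynomial of degree at most 12 in the $2m$ variables $\varepsilon_{t_n},\varepsilon_{t_n+j}$, with coefficients depending on the other variables. Write
$$\tilde S=p_0+\sum_{n=1}^m\big(p_n(\varepsilon_{t_n})+q_n(\varepsilon_{t_n+j})+\mathsf b_n\varepsilon_{t_n}\varepsilon_{t_n+j}\big)+R',$$
where $p_n,q_n$ are polynomials in one variable and $R'$ contains the remaining mixed monomials.

Up to factorials, the coefficients are derivatives at the point where the $2m$ variables vanish. Derivatives of order at least two at this point differ from those at the actual point by $\prec m^{12}T^{-3/2}$. There are $O(m^{12})$ monomials, and $|k_a(n)|\le C|n|^{-\beta}$. So (6.8) and the separation give
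$$|R'|+|\mathsf b_n-\mathsf b|\prec T^{-1/2-\bar\beta+72\iota}=T^{-1-8\iota}.$$
As $|u|\le T$, we may replace $e^{iuR'}$ by a Taylor polynomial of fixed degree, at a cost $O(T^{-2})$.

Condition on the other variables. Then $\tilde S-R'$ is a sum of $m$ independent terms, one for each pair. For independent $\xi,\xi'$ and functions $F,F'$ of modulus one, two applications of Cauchy–Schwarz give
$$|EF(\xi)F'(\xi')e^{iz\xi\xi'}|^4\le E\cos(z\tilde\xi\tilde\xi').$$
So the $n$-th term has conditional characteristic function of modulus at most $\exp(-\psi_{t_n}(u\mathsf b_n)/4)$.

Each monomial of $V(R')^k$ involves boundedly many pairs, and all other pairs factor out of the conditional expectation. The functions $\psi_t$ have Lipschitz constants $\prec1$. Hence $\sum_n|\psi_{t_n}(u\mathsf b_n)-\psi_{t_n}(u\mathsf b)|\le1$, except on an event of probability smaller than any power of $T$. By Cauchy–Schwarz,
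$$|EVe^{iu\tilde S}|\le T^C\Big(E\exp\Big(-\frac12\sum_n\psi_{t_n}(u\mathsf b)\Big)\Big)^{1/2}+O(T^{-2}).$$

Neither the left side nor $\mathsf b$ depends on the tuple. For large $T$ at least half of all tuples are separated, because $m^2T^{-7\iota}\to0$. Averaging over them gives
$$|EVe^{iu\tilde S}|\le T^C\big(2E(1-\bar\psi(u\mathsf b)/4)^m\big)^{1/2}+O(T^{-2}).$$
Outside an event of probability smaller than any power of $T$, we have $\bar\psi(u\mathsf b)\ge cT^{-2\iota}$. The $m$-th power is then at most $\exp(-cT^\iota/4)$. ∎

**Proof of Theorem 5.1:** Esseen's smoothing inequality, (6.4) and Lemmas 6.4 and 6.5 give
$$\mathcal E_T\le O(T^{-1/2}\epsilon_T)+C/u_T,$$
with $C$ independent of $j$. This is (i). For (ii) it yields $\limsup\sqrt T\mathcal E_T\le C\lim_T|c_j|$, and we let $j\to\infty$ along the admissible lags.

For (iii), the two lemmas give $\int_{-T}^T|E\,\Xi^2e^{iu\tilde S}|\,du\le C$, with the ordinary Lebesgue integral. By Esseen's concentration inequality, the measure $E[\Xi^2\mathbf 1(\tilde S\in\cdot)]$ gives mass at most $C\delta$ to every interval of length $\delta\ge1/T$. Hence
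$$\mathbb P\big(2^n\le\Xi<2^{n+1},\ |\tilde S-x|\le2^{n+2}\delta\big)\le C2^{-n}\delta .$$
Sum over $n\ge0$ and use (6.4). ∎

We return to the autoregression and take $\sigma=1$, which scale invariance allows.

**Proof of Propositions 3.3 and 3.4:** Conditions (E1)–(E3) hold with $\omega_t=1$ and $\epsilon_T=T^{-1/2}$. Under (C), $\sup_{|z|\ge z_0}|\chi_\varepsilon(z)|<1$ for every $z_0>0$. Since $\psi_t(z)=1-E|\chi_\varepsilon(z\tilde\varepsilon_1)|^2$, (E4) follows. Theorem 5.1(i) gives Proposition 3.3.

For the Gaussian AR(1) process, $c_k=a^{k-1}(1-a^2)$, and (3.3) reduces to $H=2a/\sqrt{1-a^2}$. The remainder is at most $C/T$ uniformly for $|a|\le T^{-1/4}$. So the values of $\mathbb P_a(S_T\le0)$ at $a=0$ and $a=h/\sqrt T$ differ by at least $(2h\varphi(0)-2C)/T$. This exceeds $2/T$ for large $h$. The two laws of the data have bounded Kullback–Leibler distance, and Le Cam's two-point argument applies. ∎

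Next we study the fit. "With high probability" means outside an event of probability $O(1/T)$. For $1/2<b\le\beta$ define
$$\Xi^2=1+T\sum_{n=1}^3\ \sum_{\nu_1,\dots,\nu_n\ge0}\ \prod_i(1+\nu_i)^{-2b}\Big(\frac1T\sum_{t=1}^T\Big[\prod_iX_{t-\nu_i}-E\prod_iX_{t-\nu_i}\Big]\Big)^2 .$$
A centred average of products of any fixed length is $O(T^{-1/2})$ in every $L^p$, uniformly in the lags. To see this, expand $X$ in the innovations. For fixed lags the summands then split into boundedly many families of independent variables. Hence $\Xi^2$ is a tame polynomial, and $\Xi\le T^{1/4}$ with high probability.

For causal filters $F_1,\dots,F_n$ with $n\le3$, Cauchy–Schwarz gives
$$\Big|\frac1T\sum_t\prod_i(F_iX)_t-E\prod_i(F_iX)_0\Big|\le T^{-1/2}\,\Xi\prod_i|F_i|_b .\tag{6.9}$$
This holds for all filters simultaneously. It therefore applies to random filters, if they are held fixed in the expectation.

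**Lemma 6.6** *(a) Let $\rho<1/(2b+1)$. With high probability, for all $p\le T^\rho$,*
$$|\hat A_p-A|_b\le C|(a_\nu)_{\nu>p}|_b+o(1),\qquad|\hat A_p-A|_{-b}\le C\big(T^{-1/2}\Xi+(1+p)^{-2b}\big).$$

*(b) Let $b<\beta$ and let $P$ be the AIC order. With high probability, $|\hat A-A|_b=o(1)$ and $|\hat A-A|_{-b}\le CT^{-1/2}\Xi$.*

**Proof:** For $j,l\ge1$ put
$$\Gamma_{jl}=\gamma(j-l),\qquad\hat\Gamma_{jl}=\frac1T\sum_{t=1}^TX_{t-j}X_{t-l},\qquad\xi_j=\frac1T\sum_{t=1}^T\varepsilon_tX_{t-j}.$$
Let $\Gamma_p$ and $\hat\Gamma_p$ be the upper left $p\times p$ blocks.

For $p=p_{\max}$, compare $\hat\Gamma_p-\Gamma_p$ with the Toeplitz matrix formed from $T^{-1}\sum_{t=1}^TX_tX_{t-k}-\gamma(k)$, $0\le k<p$. By (6.3), the entries of the two matrices differ by $\prec\sqrt p/T$. The symbol of the Toeplitz matrix is $\prec\sqrt{p/T}$ at each point, and hence uniformly, by a grid argument. Therefore $\|\hat\Gamma_p-\Gamma_p\|\prec T^{-1/4}$. So with high probability the eigenvalues of all $\hat\Gamma_p$, $p\le p_{\max}$, stay away from $0$ and $\infty$.

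(a) The normal equations read
$$\hat\Gamma_p(\hat a(p)-a_{\le p})=\xi_{\le p}+(\hat\Gamma a_{>p})_{\le p}.$$
Both $\xi_j$ and $\sum_l|a_l||\hat\Gamma_{jl}-\Gamma_{jl}|$ are $\prec T^{-1/2}$. So, with high probability and for all $p$,
$$|\hat a(p)-a_{\le p}|_0\le C|a_{>p}|_0+T^\epsilon\sqrt{p/T}.$$
Multiplying by $(1+p)^b$ and taking $\epsilon$ small gives the first bound.

Let $\Delta=\hat a(p)-a$, and let $\zeta_j=T^{-1}\sum_t\hat\varepsilon_tX_{t-j}$, computed from the residuals of order $p$. Then
$$\Gamma\Delta=\xi-\zeta-(\hat\Gamma-\Gamma)\Delta .$$
The inverse of $\Gamma$ is the product of the triangular Toeplitz operators with symbols $A$ and $\bar A$. By (6.1), $\Gamma$ and $\Gamma^{-1}$ are bounded for $|\cdot|_{\pm b}$. Split $\Gamma\Delta$ at an index $q$. Use (6.9) for the head, and $|x_{>q}|_{-b}\le(1+q)^{-2b}|x|_b$ for the tail. As $|\Delta|_b\le C$, this gives
$$|\Delta|_{-b}\le C\big(T^{-1/2}\Xi+|\zeta_{\le q}|_{-b}+(1+q)^{-2b}\big).\tag{6.10}$$
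For $q=p$ we have $\zeta_{\le q}=0$, which proves (a).

(b) Choose $b<b'<\beta$ and $1/(2\beta+1)<\rho<1/(2b'+1)$. We first show that $P\le T^\rho$ with high probability, by an overfitting argument of the kind used by Shibata (1980).

Orthonormalize $X_{t-1},X_{t-2},\dots$ to $\bar X_{t,1},\bar X_{t,2},\dots$ and put $\Theta_j=T^{-1/2}\sum_t\varepsilon_t\bar X_{t,j}$. Then $T\xi_{\le p}^\top\Gamma_p^{-1}\xi_{\le p}=\sum_{j\le p}\Theta_j^2$, and the $\Theta_j$ are centred and orthonormal.

By Baxter (1962), the coefficients $a_\nu(p)$ of the best linear predictor of order $p$ satisfy $\sum_{\nu\le p}|a_\nu(p)-a_\nu|\le C\sum_{\nu>p}|a_\nu|$ for large $p$. So the $\bar X_{t,j}$ are filters of $\varepsilon$ with bounded $\ell^1$-norms. As in the quadratic case of Lemma 6.1, the joint cumulants of the $\Theta_j$ of order $k\ge3$ are uniformly $O(T^{1-k/2})$, hence $O(T^{-k/6})$.

Expand $E\prod_{i=1}^n(\Theta_{j_i}^2-1)$ into cumulants. If an index occurs only once, both of its factors must lie in blocks of size at least three. A tuple with $s$ such indices thus contributes $O(T^{-s/3})$. There are $O(p^{(n+s)/2})$ such tuples. Since $p\le\sqrt T$,
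$$\sum_{j\le p}\Theta_j^2-p\prec\sqrt p .$$

Let $p_0=\lfloor T^\rho/10\rfloor$. Let $\Pi_p$ be the projection onto the first $p$ lags, for the empirical norm $\|\cdot\|$. For $p>T^\rho$,
$$\hat\sigma_{p_0}^2-\hat\sigma_p^2=\|(\Pi_p-\Pi_{p_0})X\|^2\le\Big(\|\Pi_p\varepsilon\|+\Big\|\sum_{\nu>p_0}a_\nu X_{\cdot-\nu}\Big\|\Big)^2 .$$
With high probability, $\|\Pi_p\varepsilon\|^2=\xi_{\le p}^\top\hat\Gamma_p^{-1}\xi_{\le p}=(1+o(1))p/T$ for all $p_0\le p\le p_{\max}$. The other norm is $\prec p_0^{-\beta}$, which is smaller than $\sqrt{p/T}$ by a power of $T$. The same bounds give $\hat\sigma_{p_0}^2=1+o(1)$. Hence, with high probability, for all $p>T^\rho$,
$$\log\hat\sigma_{p_0}^2-\log\hat\sigma_p^2\le1.5\,p/T<2(p-p_0)/T .$$
So $P\le T^\rho$, and (a) gives $|\hat A-A|_{b'}\le C$.

Now let $\zeta$ belong to the order $P$. For $P\le q\le p_{\max}$, the minimality of the AIC gives
$$\zeta_{\le q}^\top\hat\Gamma_q^{-1}\zeta_{\le q}=\hat\sigma_P^2-\hat\sigma_q^2\le2\hat\gamma(0)\,q/T .$$
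Thus $\sum_{j\le q}\zeta_j^2\le Cq/T$ for all $q\le p_{\max}$. Since $2b>1$, summation by parts yields $|\zeta_{\le p_{\max}}|_{-b}\le CT^{-1/2}$. Taking $q=p_{\max}$ in (6.10) proves the second bound. The first follows by interpolation between the indices $-b$ and $b'$. ∎

Lemma 6.6 implies that under (A3), with high probability,
$$|\hat A-A|_b=o(1),\qquad|\hat A-A|_{-b}\le C\hat\epsilon_T,\qquad\hat\epsilon_T:=T^{-1/2}\Xi+\sqrt T\delta_T,\tag{6.11}$$
for some $b$ in a fixed finite subset of $(1/2,\beta]$.

In case (b) this is immediate. In case (a), the range $[0,\rho]$ of $\log P/\log T$ is covered by $[0,1/(2\beta+1))$ together with the intervals $(1/(4b),1/(2b+1))$, $1/2<b\le\beta$. Finitely many compact subintervals suffice. On the first we use $b=\beta$ and $P\ge p_{\min}$. On the others, $P^{-2b}\le T^{-1/2}$. We define $\Xi$ with the smallest of these $b$, and we apply Theorem 5.1 with $b$ in place of $\beta$.

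By (6.11) and (6.1), $\hat A$ is stable and $\alpha=1/\hat A$ satisfies (E1), with $|\alpha-1/A|_{-b}\le C\hat\epsilon_T$. The same bound then holds for the differences of the spectral densities and of the sequences $(c_k)$. In each sum in (3.3), and in $w$ and $W$, change one factor at a time. The difference pairs a sequence of $|\cdot|_{-b}$-norm $O(\hat\epsilon_T)$ with one of bounded $|\cdot|_b$-norm. Therefore
$$\sup_x|H_\alpha(x)-H(x)|\varphi(x)\le C\hat\epsilon_T .\tag{6.12}$$

We use two descriptions of the residuals. First,
$$|\hat\varepsilon_t|\le C\Upsilon_t,\qquad\Upsilon_t^2=\sum_{\nu\ge0}(1+\nu)^{-2b}X_{t-\nu}^2,\tag{6.13}$$
where $\Upsilon$ is stationary and has all moments. Second, $\hat\varepsilon_t=\varepsilon_t+\sum_{\nu\ge1}\theta_\nu\varepsilon_{t-\nu}$ with $\theta=\hat A/A-1$. By (6.1),
$$|\theta|_{-b}\le C\hat\epsilon_T,\qquad|\theta|_0^2=o(\hat\epsilon_T).\tag{6.14}$$

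**Lemma 6.7** *For fixed $j\ge1$, with high probability and uniformly for $|z|\le T^2$,*
$$\Big|\frac1T\sum_te^{iz\hat\varepsilon_t}\Big|\le|\chi_\varepsilon(z)|+o(1),\qquad\Big|\frac1T\sum_{t\le T-j}e^{iz\hat\varepsilon_t\hat\varepsilon_{t+j}}\Big|\le\frac1T\sum_t|\chi_\varepsilon(z\hat\varepsilon_t)|+o(1).$$

**Proof:** For fixed $x\in\mathbb R^{p_{\max}}$ put $\varepsilon_t(x)=X_t-\sum x_\nu X_{t-\nu}$. Given the past before time $t$, $e^{iz\varepsilon_t(x)}$ has a conditional mean of modulus $|\chi_\varepsilon(z)|$. Given the past before $t+j$, $e^{iz\varepsilon_t(x)\varepsilon_{t+j}(x)}$ has one of modulus $|\chi_\varepsilon(z\varepsilon_t(x))|$.

By Azuma's inequality, both bounds hold for $\varepsilon_t(x)$ with error $T^{-1/8}$, except with probability $O(\exp(-cT^{3/4}))$. When $\max|X_t|\le T$, all expressions are Lipschitz on $\{|x|_0\le C,\ |z|\le T^2\}$, with a constant polynomial in $T$. A union bound over a net of $\exp(O(\sqrt T\log T))$ points completes the proof. ∎

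**Proof of Theorems 3.1 and 3.2:** Rescale the centred residuals to variance one. The averages $T^{-1}\sum_t\Upsilon_t^{2n}$ have variance $O(1/T)$. Choose $C_n$ so that the $n$-th exceeds $C_n$ with probability at most $2^{-n}/T$. By (6.13), (E2) then holds with $\omega_t=1$, with high probability.

With $\theta$ held fixed, the first three moments of $\hat\varepsilon_t$ are $0$, $1+|\theta|_0^2$ and $\mu_3(1+\sum\theta_\nu^3)$. By (6.9) and (6.14), the empirical variance is $1+O(\hat\epsilon_T)$ and the bootstrap skewness is $\mu_3+O(\hat\epsilon_T)$. So (E3) holds with $\epsilon_T=C\hat\epsilon_T$.

The moment bounds and the Paley–Zygmund inequality give $\mathbb P^*(c\le|\tilde\varepsilon_1^*|\le C)\ge c$. Under (C), the first part of Lemma 6.7 now implies (E4), as in the proof of Proposition 3.3.

Put $G_T=\Phi+T^{-1/2}H\varphi$. By Theorem 5.1(i) and (6.12), with high probability,
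$$\sup_x|\mathbb P^*(S_T^*\le x)-G_T(x)|\le CT^{-1/2}\hat\epsilon_T\le C\delta_T\Xi .$$
Together with Proposition 3.3 this proves (3.1). Using Theorem 5.1(ii) for both processes proves Theorem 3.2.

Let $q_T\to\Phi^{-1}(\vartheta)$ solve $G_T(q_T)=\vartheta$. Since $G_T'$ is bounded below near $q_T$, we have $|\hat q_\vartheta-q_T|\le C\delta_T\Xi$ with high probability. By Theorem 5.1(iii),
$$|\mathbb P(S_T\le\hat q_\vartheta)-\mathbb P(S_T\le q_T)|\le\mathbb P(|S_T-q_T|\le C\delta_T\Xi)+O(1/T)=O(\delta_T).$$
Proposition 3.3 now gives (3.2). ∎

**Proof of Theorem 4.1:** Consider the array with innovations $\hat\varepsilon_t\eta_t/\hat\sigma$ for $1\le t\le T$, and zero for $t\le0$. Then $v_t=(\hat\varepsilon_t/\hat\sigma)^2$, $\tau_t=(\hat\varepsilon_t/\hat\sigma)^3$, $r^\circ=r^\dagger$ and $\varsigma=\hat\varsigma$. As above, $\hat\sigma^2=1+O(\hat\epsilon_T)$.

Take $\omega_t=1+\Upsilon_t$ for $t\ge1$. By the maximal ergodic inequality in both time directions, (E2) holds with fixed constants on events of probability arbitrarily close to one.

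The analogue of (6.9) holds for the averages of $\hat\varepsilon_t^2\hat\varepsilon_{t+k}^2$, $\hat\varepsilon_t^3\hat\varepsilon_{t+k}^3$ and $\hat\varepsilon_t^2\hat\varepsilon_{t+k}^2\hat\varepsilon_{t+k+l}^2$. Here $\Xi$ is replaced by variables $\Xi_{k,l}$, defined in the same way, with $\sup_{k,l}E\,\Xi_{k,l}^2\le C$.

Expand the three expectations in $\theta$, held fixed. Terms of order at least two are $O(|\theta|_0^2)$, since $\|\sum\theta_\nu\varepsilon_{t-\nu}\|_n\le C_n|\theta|_0$. The linear terms vanish by independence, except for one term $3\mu_4\theta_k$ in the second expectation. Thus the expectations are
$$1+O(|\theta|_0^2),\qquad\mu_3^2+3\mu_4\theta_k+O(|\theta|_0^2),\qquad1+O(|\theta|_0^2).$$
The weights in (E3) are summable. So (6.14) gives (E3) with $\epsilon_T=O_P(\sqrt T\delta_T)$.

The second and fourth empirical moments show that a fixed positive fraction of the $|\hat\varepsilon_t|$ exceeds a positive constant. Also, $\mathbb P(c\le|\tilde\eta_1\tilde\eta_2|\le C)>0$ for suitable $c,C>0$. Condition on $\tilde\eta_1\tilde\eta_2$ in the definition of $\bar\psi$. Under (C), the second part of Lemma 6.7 then gives (E4). Both assertions follow from Theorem 5.1 and (6.12). ∎

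**Proof of Proposition 4.2:** By (6.5),
$$\sqrt T(\hat\varsigma^2-1)=w(r^*)^{-1}\sum_kc_k(r^*)^2\sqrt T\,m_1(k)+o_P(1).$$
By (E3) and Cauchy–Schwarz, the terms with $k>k_0$ contribute $O_P(1)\sup_{k>k_0}|c_k(r^*)|$. This is negligible as $k_0\to\infty$.

Fix $k$ and replace the residuals by the innovations in $m_1(k)$ and $\hat\sigma^2$. By multilinearity, (6.9) and its analogue, the centred averages change by $O_P(T^{-1/2}|\hat A-A|_b)$. The expectations change by $O(|\theta|_0^2)$. Both changes are $o_P(T^{-1/2})$. Therefore
$$\sqrt T\,m_1(k)=T^{-1/2}\sum_t(\varepsilon_t^2-1)(\varepsilon_{t+k}^2-1)+o_P(1).$$
For finitely many $k$, these variables are asymptotically independent and $\mathcal N(0,(\mu_4-1)^2)$, by the central limit theorem for $m$-dependent sequences. Hence
$$\sqrt T(\hat\varsigma^2-1)\Rightarrow\mathcal N\Big(0,(\mu_4-1)^2w^{-2}\sum_kc_k^4\Big).$$
By Theorem 4.1 and Proposition 3.3, the distance in question equals
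$$\sup_x|\Phi(x/\hat\varsigma)-\Phi(x)|+O_P(1/T)=\frac{|\hat\varsigma^2-1|}{2\sqrt{2\pi e}}+O_P(1/T).\qquad∎$$
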